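# Identifiability of the Normal Hierarchical Model from Convex Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for random convex sets can be fitted by matching the probabilities with which they hit convex test sets. Sun and Ralescu did so for their Normal hierarchical model $A=\epsilon+\eta M$, where $M$ is an interval, $\epsilon$ is a normal location and $\eta$ is a random size. We ask for which compact convex sets $M\subset\mathbb R^d$ these probabilities determine the joint law of location and size. We first show that they carry exactly the same information as the separate laws of the extreme points of $A$. We then answer the question in every dimension: identifiability fails if and only if the nonzero extreme points of $M$ can be listed as $v_1,v_2,\dots$ with $\sum\sqrt n\,|v_n|<\infty$. In all other cases, a minimum contrast estimator over the whole model is strongly consistent. When normality is dropped and $\eta$ has a finite moment of some positive order, we obtain a second exact criterion in the plane, in terms of the entropy of the edge lengths of $M$.

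## 1. Introduction

An imprecise measurement is often recorded as a convex set, whose position describes the measured value and whose size describes the imprecision. The dependence between the two is frequently of interest. For instance, one may ask whether colder days have wider temperature ranges. A fitting method can address such a question only if the quantities being fitted determine that dependence.

By the Choquet theorem, the law of a random compact set is determined by its probabilities of hitting all compact sets. See Matheron (1975). For random convex sets, the probabilities of being *contained* in convex sets also suffice (Vitale (1983)), whereas the probabilities of *hitting* convex sets do not suffice in general. See Molchanov (2005) for background. Other partial descriptions of the law of a random convex set have been studied by Diaye et al. (2018) and by Artstein and Shapira (2023). For Boolean models, contact distributions were used for estimation by Heinrich (1993) and Hug et al. (2014).

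Sun and Ralescu (2012) added a random size to the Gaussian random sets of Lyashenko (1983) and obtained the Normal hierarchical random interval $\epsilon+\eta I_0$. Their minimum contrast estimator (MCE) matches the probabilities of hitting intervals. Identifiability is one of their assumptions, and they suggest an extension to higher dimensions, including spherical random sets. This leads to the question of which shapes $M$ make the model $\epsilon+\eta M$ identifiable from convex test sets.

In this paper we answer that question completely. The first step shows that convex test sets reveal the law of $\epsilon+\eta v$ for each extreme point $v$ of $M$, and nothing more. The problem thereby becomes one of recovering a law from some of its projections, as studied by Rényi (1952), Bélisle et al. (1997) and Cuesta-Albertos et al. (2007). See Cholaquidis (2026) for sharp stability estimates under compact support. If the whole vector $(\epsilon,\eta)$ satisfies Carleman's moment condition, that theory shows that infinitely many extreme points are enough.

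The Normal hierarchical model, however, places no such condition on $\eta$, and we show that infinitely many extreme points need not be enough. The exact threshold is the convergence of $\sum\sqrt n\,|v_n|$. For planar shapes with an arbitrary location we find a different threshold, given by the entropy of the edge lengths. To our knowledge, the reduction to extreme points and both criteria are new. We also prove that the MCE is consistent whenever the Normal hierarchical model is identifiable, without assuming a compact or finite-dimensional parameter space.

Several of our tools are classical. The reduction uses the differentiation of a minimum, as in Danskin (1967), and the Brianchon–Gram relation. The entropy condition comes from the description of boundary zero sets of smooth analytic functions by Beurling (1940), Carleson (1952), and Taylor and Williams (1970). Our problem requires such functions to depend smoothly on a moving zero set, so we construct them directly. The infinite products in our counterexamples are in the spirit of the usual constructions of non-quasi-analytic functions.

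Section 2 introduces the model and the reduction to extreme points. Section 3 states the criteria and the consistency theorem. Section 4 gives examples, and Section 5 concludes. The theorems are proved in Section 6, and the auxiliary results in the Appendix.

## 2. The Normal hierarchical model

### 2.1 Definition

Let $\mathcal K_C$ be the space of nonempty compact convex subsets of $\mathbb R^d$ with the Hausdorff metric, and let $B$ be the closed unit ball. Fix $M\in\mathcal K_C$ with more than one point, and write $V$ for its set of extreme points. We consider
$$A=\epsilon+\eta M,\tag{1}$$
where $(\epsilon,\eta)$ has a law $\mu$ on $\mathbb R^d\times[0,\infty)$. The set $A$ determines $(\epsilon,\eta)$, so knowing the law of $A$ is the same as knowing $\mu$. We use three classes of laws:

- $\mathcal P$ consists of all laws on $\mathbb R^d\times[0,\infty)$.
- $\mathcal P_N$ consists of those under which $\epsilon$ is centered normal, with any covariance matrix.
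- $\mathcal P_*$ consists of those under which $E\eta^\alpha<\infty$ for some $\alpha>0$.

We call $\mathcal P_N$ the *Normal hierarchical model*. The law of $\eta$ and its dependence on $\epsilon$ are unrestricted. For $d=1$ this is the model of Sun and Ralescu (2012) with nonnegative size.

### 2.2 Model properties

The *convex hitting function* of (1) is
$$T_\mu(K)=P_\mu(A\cap K\ne\emptyset),\qquad K\in\mathcal K_C .$$

**Theorem 1.** *Let $\mu,\nu\in\mathcal P$. Then $T_\mu=T_\nu$ if and only if, for each $v\in V$, the vector $\epsilon+\eta v$ has the same law under $\mu$ and under $\nu$.*

For a random interval $[A_l,A_u]$, the theorem amounts to the elementary identity
$$T([a,b])=P(A_l\le b)+P(A_u\ge a)-1,\tag{2}$$
in which the dependence between the endpoints does not appear.

**Remark 1.** Little is lost by treating $M$ as known. By monotone limits, $T_\mu$ gives the probabilities of hitting closed half-spaces, and hence the law of $\max_{y\in A}u\cdot y$ for each $u$. If $E\epsilon=0$ and $0<E\eta<\infty$, it therefore determines $(E\eta)M$. This is $M$ up to a factor that can be absorbed into $\eta$.

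## 3. Identifiability and minimum contrast estimation

### 3.1 Definitions

**Definition 1.** A class $\Theta\subset\mathcal P$ is *identifiable* if the map $\mu\mapsto T_\mu$ is injective on $\Theta$.

**Definition 2.** For $r>0$, let $N(r)\in\{0,1,\dots,\infty\}$ be the number of $v\in V$ with $|v|>r$. Let $D(r)$ be the largest number of points of $V$ with mutual distances greater than $r$.

Let $X(n)=\{X_1,\dots,X_n\}$ be an i.i.d. sample from (1), and let $\hat T_n(K)$ be the proportion of the $X_i$ that hit $K$. Fix a finite Borel measure $W$ on $\mathcal K_C$ that charges every nonempty open set. For example, $W$ may put positive mass on each polytope with rational vertices. The analogue of the contrast function of Sun and Ralescu (2012) is
$$H(X(n);\mu)=\int\big[T_\mu(K)-\hat T_n(K)\big]^2\,W(dK).$$

**Definition 3.** An *MCE over $\Theta$* is a sequence $\hat\mu_n\in\Theta$ satisfying
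$$H(X(n);\hat\mu_n)\le\inf_{\mu\in\Theta}H(X(n);\mu)+1/n .$$

### 3.2 Theoretical results

Our main result classifies the shapes for which the Normal hierarchical model is identifiable.

**Theorem 2.** *For every $d\ge1$, the model $\mathcal P_N$ is identifiable if and only if*
$$\int_0^\infty N(r)^{3/2}\,dr=\infty.\tag{3}$$
*If (3) fails, there are laws $\mu,\nu$ with $T_\mu=T_\nu$ such that $\epsilon$ and $\eta$ are independent under $\mu$ and dependent under $\nu$. Under both laws, $\epsilon$ is standard normal, and $\eta$ is positive with finite moments of all orders.*

For any finite or infinite sequence $a_1\ge a_2\ge\dots>0$,
$$\sum_n\sqrt n\,a_n\le\int_0^\infty\big(\#\{n:a_n>r\}\big)^{3/2}dr\le\frac32\sum_n\sqrt n\,a_n,\tag{4}$$
because the integral equals $\sum_n[n^{3/2}-(n-1)^{3/2}]a_n$. Thus (3) fails exactly when the nonzero extreme points can be listed by decreasing norm with $\sum\sqrt n\,|v_n|<\infty$. Every polytope fails (3). Every shape whose extreme points accumulate at a nonzero point satisfies it. The origin is special because $\epsilon+\eta v$ is assumed normal only for $v=0$.

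Next we remove the assumption of normality.

**Theorem 3.**

*(i) For every $d$, if $\int_0^1D(r)\,dr<\infty$, then $\mathcal P_*$ is not identifiable. The two indistinguishable laws can be chosen with finite moments of all orders.*

*(ii) For $d=2$, if $\int_0^1D(r)\,dr=\infty$, then $\mathcal P_*$ is identifiable.*

*(iii) For every $d$, if the closure of $V$ contains a connected set with more than one point, then $\mathcal P$ is identifiable.*

Part (iii) covers random balls in all dimensions $d\ge2$. In the plane, the integral in (i) and (ii) has a geometric meaning. An *edge* of $M$ is a maximal nondegenerate segment in its boundary.

**Proposition 1.** *Let $M\subset\mathbb R^2$ have nonempty interior, perimeter $L$, and edges of lengths $\ell_j$. Then $\int_0^1D(r)\,dr<\infty$ if and only if*
$$\sum_j\ell_j=L\qquad\text{and}\qquad\sum_j\ell_j\log(L/\ell_j)<\infty.\tag{5}$$

**Corollary 1.** *For such $M$, the class $\mathcal P_*$ fails to be identifiable if and only if the numbers $\ell_j/L$ form a probability distribution with finite Shannon entropy.*

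Finally, we turn to estimation.

**Theorem 4.** *Let $\Theta\subset\mathcal P$ be identifiable and closed under weak convergence, and let the sample be drawn from $\mu_0\in\Theta$. Then, almost surely, every MCE over $\Theta$ converges weakly to $\mu_0$.*

A weak limit of centered normal laws is centered normal, so $\mathcal P_N$ is closed. Theorems 2 and 4 therefore give the following alternative.

**Corollary 2.** *If (3) holds, every MCE over the whole Normal hierarchical model is strongly consistent. If (3) fails, the model contains two distinct laws whose contrasts are equal for every sample and every choice of $W$.*

## 4. Examples

### 4.1 Random intervals

An interval has two extreme points, so (3) fails. Sun and Ralescu (2012) simulate a variant in which $M=[1,2]$ and $(\epsilon,\eta)$ is bivariate normal with mean $(0,20)$. The size is then negative with a very small probability. Compare their covariance matrix $\Sigma$ with a second one:
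$$\Sigma=\begin{bmatrix}10&1\\1&10\end{bmatrix},\qquad \Sigma'=\begin{bmatrix}6&4\\4&8\end{bmatrix}.$$
Under both matrices, $X=\epsilon+\eta$ has mean 20 and variance 22, while $Y=\epsilon+2\eta$ has mean 40 and variance 54. Applying (2) to the endpoints $\min(X,Y)$ and $\max(X,Y)$ gives
$$0\le T([a,b])-\big[P(X\le b)+P(Y\ge a)-1\big]\le2P(\eta<0).$$
The two hitting functions therefore differ by at most $2\Phi(-\sqrt{40})<3\times10^{-10}$ on every interval, where $\Phi$ is the standard normal distribution function. Yet the correlation between $\epsilon$ and $\eta$ is $0.1$ under $\Sigma$ and about $0.58$ under $\Sigma'$.

### 4.2 Planar shapes

For a compact set $S\subset[0,1]$, let $M=\operatorname{conv}\{(s,s^2):s\in S\}$. Its extreme points are the points $(s,s^2)$, $s\in S$, whose norms are comparable to $s$. Apart from one chord, its edges correspond to the gaps of $S$ and have comparable lengths. The $n$th gap of $\{n^{-a}\}$ has order $n^{-a-1}$, and that of $\{(\log n)^{-a}\}$ has order $n^{-1}(\log n)^{-a-1}$. Theorem 2 and Corollary 1 give Table 1.

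**Table 1.** Identifiability for shapes inscribed in a parabola.

| $S$ | $\mathcal P_N$ identifiable | $\mathcal P_*$ identifiable |
|---|---|---|
| $\{0\}\cup\{n^{-a}:n\ge1\}$, $a>3/2$ | no | no |
| $\{0\}\cup\{n^{-a}:n\ge1\}$, $0<a\le3/2$ | yes | no |
| the middle-thirds Cantor set | yes | no |
| $\{0\}\cup\{(\log n)^{-a}:n\ge3\}$, $a>1$ | yes | no |
| $\{0\}\cup\{(\log n)^{-a}:n\ge3\}$, $0<a\le1$ | yes | yes |

## 5. Conclusion

We have determined, in every dimension, when convex test sets identify the Normal hierarchical model. They never do so for intervals or polytopes, and they always do so for balls of dimension at least two. The exact boundary is (3), and whenever (3) holds the minimum contrast method needs no parametric assumption on the size. Without normality, our criterion is exact in the plane. For $d\ge3$, Theorem 3 gives only a sufficient condition on each side, and we do not know the exact criterion. We have not studied rates of convergence.

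## 6. Proofs

### 6.1 Proof of Theorem 1

*Necessity.* Fix $x\in\mathbb R^d$ and a real $g\in C_c^\infty(\mathbb R^d)$. For all sufficiently small $s\ge0$, the function $f_s(y)=|y-x|^2+sg(y)$ is strictly convex and has compact sublevel sets. Let $m_s$ be its minimum over $A$, attained at $y_s$. With the convention $T_\mu(\emptyset)=0$,
$$P(m_s\le c)=T_\mu(\{f_s\le c\}),$$
so $T_\mu$ determines the law of $m_s$.

The point $y_0=p_A(x)$ is the unique point of $A$ nearest to $x$. By compactness, $y_s\to y_0$ as $s\downarrow0$. Moreover,
$$s\,g(y_s)\le m_s-m_0\le s\,g(y_0).$$
Bounded convergence and Fubini's theorem yield
$$E\,g(p_A(x))=\lim_{s\downarrow0}\frac{E(m_s-m_0)}s=\lim_{s\downarrow0}\frac1s\int_{\mathbb R}\big[P(m_0\le c)-P(m_s\le c)\big]dc .$$
No moment condition is needed, since $m_s-m_0$ is bounded. Hence $T_\mu$ determines the law of $p_A(x)$ for every $x$.

Let $v$ be an exposed point of $M$, that is, the unique maximizer over $M$ of some linear function $u\cdot y$. The point $p_A(Ru)$ maximizes $u\cdot y-|y|^2/(2R)$ over $A$, so it tends to $\epsilon+\eta v$ as $R\to\infty$. Thus $T_\mu$ determines the law of $\epsilon+\eta v$. By Straszewicz's theorem, every extreme point is a limit of exposed points (see Schneider (2014)). The conclusion therefore holds for all $v\in V$.

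*Sufficiency.* Let $Q$ be the convex hull of a finite subset of $V$. For each nonempty face $\Gamma$ of $Q$, including $Q$ itself, choose a vertex $v_\Gamma$ of $\Gamma$, and let $C_\Gamma$ be the polyhedral cone generated by $Q-\Gamma$. The Brianchon–Gram relation (see Beck and Robins (2015)) states that
$$\mathbf 1_Q=\sum_\Gamma(-1)^{\dim\Gamma}\mathbf 1_{v_\Gamma+C_\Gamma}.$$
Consequently, for $t>0$,
$$\mathbf 1_{x+tQ}=\sum_\Gamma(-1)^{\dim\Gamma}\mathbf 1_{x+tv_\Gamma+C_\Gamma}.\tag{6}$$
This also holds for $t=0$. To see it, fix $z\in Q$, replace $x$ by $x-tz$, and let $t\downarrow0$. Since $z-v_\Gamma\in C_\Gamma$, the sets in (6) decrease to $\{x\}$ and to $x+C_\Gamma$.

The Euler characteristic is a linear functional on the span of the indicators of compact convex sets, equal to 1 on the indicator of each nonempty one (see Barvinok (2002)). Multiply (6) by $\mathbf 1_K$, apply this functional, and integrate with respect to $\mu$. We get
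$$P_\mu\big((\epsilon+\eta Q)\cap K\ne\emptyset\big)=\sum_\Gamma(-1)^{\dim\Gamma}P_\mu\big(\epsilon+\eta v_\Gamma\in K-C_\Gamma\big).$$
The right side is the same for $\mu$ and $\nu$. Replacing $K$ by $K+rB$ shows that $\operatorname{dist}(\epsilon+\eta Q,K)$ has the same law under both.

Such polytopes $Q$ approximate $M$ in the Hausdorff metric. Hence $\operatorname{dist}(A,K)$ also has the same law under $\mu$ and $\nu$. The mass of this law at zero is $T_\mu(K)=T_\nu(K)$. ∎

### 6.2 Proof of Theorem 2

For $\mu,\nu\in\mathcal P$, put
$$F(\xi,\tau)=\int e^{i(\xi\cdot x+\tau t)}\,d(\mu-\nu)(x,t),\qquad \xi\in\mathbb R^d,\ \operatorname{Im}\tau\ge0 .$$
Fourier transforms of functions, denoted by hats, use the same sign convention. By Theorem 1, $T_\mu=T_\nu$ if and only if
$$F(\xi,\xi\cdot v)=0\qquad\text{for all }\xi\in\mathbb R^d,\ v\in V.\tag{7}$$

Here and in the next proof we use two standard facts about a bounded analytic function $f$ on the upper half-plane. See Garnett (1981), Chapter II.

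**(H1)** If $f\not\equiv0$, then its boundary function satisfies $\log|f|\in L^1_{\rm loc}(\mathbb R)$.

**(H2)** If its boundary function is integrable, then $\int f(\tau)e^{-i\tau t}d\tau=0$ for $t<0$.

#### Step 1: non-identifiability implies that (3) fails

Let $\mu\ne\nu$ in $\mathcal P_N$ satisfy (7). Since $\epsilon$ is normal under both laws, $F$ is entire in $\xi\in\mathbb C^d$, and $|F(\xi,\tau)|\le2e^{c|\xi|^2}$ for some $c>0$. Choose a real $\tau_0$ with $F(\cdot,\tau_0)\not\equiv0$. Let $V_0$ be a countable dense subset of $V\setminus\{0\}$, so that $N(r)=\#\{v\in V_0:|v|>r\}$.

For almost every $\theta\in\mathbb R^d$, we have $F(\theta,\tau_0)\neq0$, and the numbers $\theta\cdot v$, $v\in V_0$, are distinct and nonzero. Fix such a $\theta$ and expand
$$F(w\theta,\tau)=\sum_{m\ge0}f_m(\tau)w^m,\qquad f_m(\tau)=\frac1{m!}\int(i\theta\cdot x)^me^{i\tau t}\,d(\mu-\nu).$$
Each $f_m$ is bounded and continuous on the closed upper half-plane and analytic in its interior. Let $m$ be the first index with $f_m\not\equiv0$, and put $g(w,\tau)=w^{-m}F(w\theta,\tau)$. This function is entire in $w$. By the maximum principle,
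$$|g(w,\tau)|\le Ce^{\kappa|w|^2},$$
with $C,\kappa>0$ independent of $\tau$. For $\tau>0$, condition (7) shows that $g(\cdot,\tau)$ vanishes at the distinct points $\tau/(\theta\cdot v)$, $v\in V_0$.

Take any finite subset of $V_0$, and let $a_1\ge\dots\ge a_p$ be the corresponding values of $|\theta\cdot v|$. Set $\rho=1/(e\sqrt{2\kappa})$. If $0<\tau\le\rho\sqrt n\,a_n$, then $g(\cdot,\tau)$ has at least $n$ zeros in $|w|\le\rho\sqrt n$. Jensen's formula on the circle $|w|=e\rho\sqrt n$ then gives
$$|f_m(\tau)|=|g(0,\tau)|\le Ce^{n/2}e^{-n}.$$
In other words, with $\Lambda(\tau)=2\log(C/|f_m(\tau)|)\ge0$,
$$0<\tau\le\rho\sqrt n\,a_n\quad\Longrightarrow\quad n\le\Lambda(\tau).\tag{8}$$

By (H1), $C_1=\int_0^1\Lambda(\tau)\,d\tau$ is finite. By (8), at most $\Lambda(\tau)$ indices satisfy $\tau\le\rho\sqrt n\,a_n$. Integrating over $0<\tau<1$, we obtain
$$\sum_{n\le p}\min\{1,\rho\sqrt n\,a_n\}\le C_1 .$$
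Also by (8), every index with $\rho\sqrt n\,a_n\ge1$ satisfies $n\le C_1$. Since $M$ is bounded, $\sum_{n\le p}\sqrt n\,a_n$ is therefore bounded independently of the finite subset. By (4) and monotone convergence,
$$\int_0^\infty N_\theta(r)^{3/2}dr<\infty,\qquad N_\theta(r)=\#\{v\in V_0:|\theta\cdot v|>r\}.$$

Choose a basis $\theta_1,\dots,\theta_d$ of such vectors. There is $c_0>0$ with $\max_j|\theta_j\cdot v|\ge c_0|v|$ for all $v$. Hence $N(r)\le\sum_jN_{\theta_j}(c_0r)$, and (3) fails.

#### Step 2: construction of two laws when (3) fails

List the nonzero extreme points as $v_1,v_2,\dots$ with $r_n=|v_n|$ nonincreasing. If the list is finite, extend it by arbitrary nonzero vectors of geometrically decreasing lengths. By (4), $\sum\sqrt n\,r_n<\infty$. Define
$$\gamma_j=r_j+\frac1j\sum_{n>j}r_n,\qquad b_j=8e\sqrt j\,\gamma_j .$$
The sequence $\gamma_j$ is nonincreasing. Since $\sum_{j<n}j^{-1/2}\le2\sqrt n$, we have $\sum b_j\le24e\sum\sqrt n\,r_n<\infty$.

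Let $s_k=\sum_{|J|=k}\prod_{n\in J}r_n$, where $J$ runs over sets of $k$ positive integers and $s_0=1$. For $k\ge1$ we have $s_k\gamma_k^{-k}\le\prod_n(1+r_n/\gamma_k)$, and hence
$$s_k\le\prod_{n\le k}(\gamma_k+r_n)\,\exp\Big(\sum_{n>k}\frac{r_n}{\gamma_k}\Big)\le(2e)^k\gamma_1\cdots\gamma_k .$$
Put $\phi(x)=e^{-|x|^2}$ and $\phi_k=\sum_{|J|=k}\big(\prod_{n\in J}\partial_{v_n}\big)\phi$, where $\partial_v=v\cdot\nabla$. By Lemma 1 in the Appendix, this series converges absolutely and
$$|\phi_k(x)|\le2^{d/2}2^k\sqrt{k!}\,s_k\,e^{-|x|^2/2}\le2^{d/2}2^{-k}b_1\cdots b_k\,e^{-|x|^2/2}.\tag{9}$$

With the functions $G$ and $\beta_b$ of Lemma 2, define
$$\Pi_k(\tau)=\prod_{j\le k}\big(1-\beta_{b_j}(\tau)\big)\prod_{j>k}\beta_{b_j}(\tau),\qquad U_k=G\,\Pi_k,\qquad U_k(0)=0.$$
The product converges locally uniformly where $\operatorname{Im}\tau>0$ or $\operatorname{Re}\tau\ne0$, and has no zeros there. It is bounded by 1 in the upper half-plane. Since $(1-\beta_b(\tau))/\beta_b(\tau)=ib/\tau$,
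$$U_k(\tau)=b_1\cdots b_k\,(i/\tau)^k\,U_0(\tau).\tag{10}$$

For real $\tau\ne0$, let $\delta=\min\{1,|\tau|\}$. By Lemma 2, $|\Pi_k|\le\prod_j(1+b_j)$ on the disc of radius $\delta^2/2$ about $\tau$. Cauchy's estimates give $|\Pi_k^{(l)}(\tau)|\le C_l\delta^{-2l}$, uniformly in $k$. As $G$ is a Schwartz function vanishing to infinite order at 0, the $U_k$ form a bounded family in the Schwartz space.

Their inverse Fourier transforms $u_k$ form a bounded family there as well. They are real because $U_k(-\tau)=\overline{U_k(\tau)}$, and they vanish for $t\le0$ by (H2). Set
$$q(x,t)=\sum_{k\ge0}\frac{(-1)^k\phi_k(x)u_k(t)}{b_1\cdots b_k},\qquad h(x,t)=2^{d/2}e^{-|x|^2/2}\sum_{k\ge0}2^{-k}|u_k(t)| .$$
By (9), $|q|\le h$. The function $h$ vanishes for $t\le0$ and has finite moments of all orders. Termwise integration and (10) give $\hat q(\xi,0)=0$ and
$$\hat q(\xi,\tau)=\hat\phi(\xi)\,U_0(\tau)\prod_{n\ge1}\Big(1-\frac{\xi\cdot v_n}{\tau}\Big),\qquad\tau\in\mathbb R\setminus\{0\}.$$
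Thus $\hat q(\xi,\xi\cdot v)=0$ for all $v\in V\cup\{0\}$, while $\hat q(0,\tau)\ne0$ for $\tau\neq0$.

Let $\mu$ and $\nu$ have the densities $h/\!\int h$ and $(h+q)/\!\int h$. They are probability laws satisfying (7). Under $\mu$, the location is standard normal and independent of the size. Since $\hat q(\xi,0)=0$, it is standard normal under $\nu$ too.

If location and size were independent under $\nu$, we would have $\hat q(\xi,\tau)=e^{-|\xi|^2/2}\hat q(0,\tau)$. This is false at $(\xi,\tau)=(v_1,|v_1|^2)$, where only the left side vanishes. In particular, $\mu\ne\nu$. ∎

### 6.3 Proof of Theorem 3

*Part (i).* For $k\ge1$, let $V_k$ be a maximal subset of $V$ with mutual distances greater than $2^{-k}$. Every point of the closure $\overline V$ lies within $2^{-k}$ of $V_k$. Put $b_k=2^{2-k}$. Since $D$ is nonincreasing and integrable, $\sum_kb_k\,\#V_k<\infty$. Choose positive integers $n_k\to\infty$ so slowly that
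$$C_0=\sum_kn_kb_k\,\#V_k<\infty,$$
and define
$$\Pi(\xi,\tau)=\prod_{k\ge1}\prod_{v\in V_k}\beta_{b_k}(\tau-\xi\cdot v)^{n_k}.$$

For real $(\xi,\tau)$ with $|\xi|<1$, write $\delta=\min\{1,\operatorname{dist}(\tau,\xi\cdot V)\}$, where $\xi\cdot V=\{\xi\cdot v:v\in V\}$. Suppose that $\delta>0$. There is $c>0$, depending only on $M$, such that each $\tau-\xi\cdot v$ moves by at most $\delta^2/2$ on the complex ball of radius $c\delta^2$ about $(\xi,\tau)$. The product converges uniformly on this ball. By Lemma 2, each factor $\beta_{b_k}$ has modulus at most $1+b_k$ there.

For every $k$ with $2^{-k}\ge\delta$, some $v\in V_k$ satisfies
$$|\tau-\xi\cdot v|\le\delta+2^{-k}\le b_k/2 .$$
The corresponding factor has modulus at most $1/2$ at the center of the ball, and at most $\frac12(1+2b_k)$ on the whole ball. Therefore, on the ball,
$$|\Pi|\le e^{2C_0}\prod_{k:\,2^{-k}\ge\delta}2^{-n_k}\le C_l\,\delta^{\,l}\qquad\text{for every }l\ge1,$$
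where the last inequality uses $n_k\to\infty$. By Cauchy's estimates, every derivative of $\Pi$ at $(\xi,\tau)$ is $O(\delta^l)$ for every $l$. The function $\delta$ is Lipschitz in $(\xi,\tau)$. Hence setting $\Pi=0$ where $\delta=0$ produces a $C^\infty$ function on $\{|\xi|<1\}\times\mathbb R$, all of whose derivatives are bounded.

For fixed real $\xi$ with $|\xi|<1$, the product is analytic and bounded by 1 on $\operatorname{Im}\tau>0$. Its boundary values agree with this smooth function outside $\xi\cdot\overline V$. That set is null, since its measure is at most $2^{1-k}\#V_k$ for every $k$.

Take a real, even $\psi\in C_c^\infty(\{|\xi|<1\})$ with $\psi(0)=1$. Then $\psi(\xi)G(\tau)\Pi(\xi,\tau)$ is a Schwartz function, and it is nonzero at $(0,1)$. Changing the signs of both variables conjugates it. It is therefore the Fourier transform of a nonzero real Schwartz function $q$. By (H2), $q$ vanishes for $t<0$, and $\int q=0$ because $G(0)=0$.

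Normalize the positive and negative parts of $q$ to obtain $\mu$ and $\nu$. These laws are distinct, have finite moments of all orders, and satisfy (7).

*Part (ii).* Suppose that $\mu\ne\nu$ in $\mathcal P_*$ satisfy (7). We show that $\int_0^1D(r)\,dr<\infty$. This is clear for a segment, so assume that $M$ has nonempty interior.

Choose $\alpha\in(0,1]$ such that $E\eta^\alpha<\infty$ under both laws. Then $F$ is $\alpha$-Hölder in real $\tau$, and (7) gives
$$|F(\xi,\tau)|\le C\operatorname{dist}(\tau,\xi\cdot V)^\alpha .$$
The set $O=\{\xi:F(\xi,\cdot)\not\equiv0\}$ is open and nonempty. Let $\lambda_\xi(r)$ be the Lebesgue measure of $\{\tau:\operatorname{dist}(\tau,\xi\cdot V)<r\}$. For $\xi\in O$, (H1) implies
$$\int_0^1\frac{\lambda_\xi(r)}r\,dr=\int_{\mathbb R}\log_+\frac1{\operatorname{dist}(\tau,\xi\cdot V)}\,d\tau<\infty.\tag{11}$$

Choose linearly independent $\xi_1,\xi_2\in O$, and $c\in(0,1)$ such that $\max_j|\xi_j\cdot u|\ge2c$ for all unit vectors $u$. Parametrize $\partial M$ by arc length. The angle of its right tangent is monotone with total increase $2\pi$. We can therefore cut $\partial M$ into finitely many arcs, say $p$, on each of which one of the vectors $\pm\xi_1,\pm\xi_2$ has inner product at least $c$ with the unit tangent almost everywhere. On that arc, for the corresponding $j$,
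$$|\xi_j\cdot(y-y')|\ge c\,|y-y'| .$$

Among $D(r)$ extreme points with mutual distances greater than $r$, at least $D(r)/p$ lie on one arc. Their images under $y\mapsto\xi_j\cdot y$ are more than $cr$ apart. Hence
$$\frac{c\,r\,D(r)}p\le\lambda_{\xi_1}(r)+\lambda_{\xi_2}(r).$$
Dividing by $r$ and using (11) proves the claim.

*Part (iii).* Suppose that $\mu\ne\nu$ in $\mathcal P$ satisfy (7). By continuity, (7) holds for all $v\in\overline V$. The nonempty open set $O$ contains a $\xi$ for which $v\mapsto\xi\cdot v$ is not constant on the given connected set. Then $F(\xi,\cdot)$ vanishes on a nondegenerate interval, contradicting (H1). ∎

### 6.4 Proof of Theorem 4

Write $T_0=T_{\mu_0}$ and $T_n=T_{\hat\mu_n}$, and let $\|\cdot\|$ be the norm of $L^2(W)$. The strong law of large numbers, Fubini's theorem and bounded convergence give $\|\hat T_n-T_0\|\to0$ almost surely. Fix an outcome for which this holds. Definition 3 gives
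$$\|T_n-T_0\|\le2\|\hat T_n-T_0\|+n^{-1/2}\to0 .$$

Every subsequence has a further subsequence along which $T_n\to T_0$ $W$-almost everywhere, and hence on a dense subset of $\mathcal K_C$. We work along the latter. For $K\in\mathcal K_C$ and $\delta>0$, the dense subset contains a set $K'$ within distance $\delta/2$ of $K+\frac32\delta B$. Comparison of support functions shows that $K+\delta B\subset K'\subset K+2\delta B$. Thus
$$\limsup_nT_n(K+\delta B)\le T_0(K+2\delta B),\qquad\liminf_nT_n(K+2\delta B)\ge T_0(K).\tag{12}$$

Let $Q_R=[-R,R]^d$ have facets $\Gamma_1,\dots,\Gamma_{2d}$. A convex set that hits $Q_R$ and misses every facet is contained in $Q_R$. By (12) with $\delta=1$,
$$\liminf_nP_{\hat\mu_n}(A\subset Q_R)\ge T_0(Q_{R-2})-\sum_jT_0(\Gamma_j+2B).$$
The right side tends to 1 as $R\to\infty$. Since $M$ has positive diameter, the inclusion $A\subset Q_R$ bounds both $\eta$ and $\epsilon$. The subsequence is therefore tight.

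Let $\nu\in\Theta$ be the weak limit of a further subsequence. The function $(x,t)\mapsto\operatorname{dist}(x+tM,K)$ is continuous, so the portmanteau theorem and (12) give
$$T_\nu(K)\le\liminf_nT_n(K+\delta B)\le T_0(K+2\delta B),$$
$$T_0(K)\le\limsup_nT_n(K+2\delta B)\le T_\nu(K+2\delta B).$$
Letting $\delta\downarrow0$ yields $T_\nu=T_0$, and identifiability gives $\nu=\mu_0$. Every subsequence of $\hat\mu_n$ thus has a further subsequence converging to $\mu_0$, which proves the theorem. ∎

## 7. Appendix

### 7.1 Proof of Proposition 1

Radial projection from an interior point is a bi-Lipschitz map of $\partial M$ onto a circle. Arc distance on $\partial M$ is therefore comparable to Euclidean distance, and we may use it in the definition of $D$ without affecting the convergence of the integral.

The non-extreme points of $\partial M$ are exactly the relative interior points of the edges. For $0<r\le L/2$, the $r$-neighborhood of $V$ in $\partial M$ thus has length
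$$m(r)=L-\sum_j\ell_j+\sum_j\min\{\ell_j,2r\}.$$
Around the points of a largest $r$-separated subset of $V$, the arcs of radius $r/2$ are disjoint, while those of radius $2r$ cover this neighborhood. Hence $rD(r)\le m(r)\le4rD(r)$. Finally,
$$\int_0^{L/2}\min\{\ell,2r\}\,\frac{dr}r=\ell+\ell\log(L/\ell),\qquad0<\ell\le L.$$
So $m(r)/r$ is integrable near zero exactly when (5) holds. ∎

### 7.2 Lemma 1

*Let $\phi(x)=e^{-|x|^2}$. For all $y_1,\dots,y_k\in\mathbb R^d$,*
$$|\partial_{y_1}\cdots\partial_{y_k}\phi(x)|\le2^{d/2}\,2^k\sqrt{k!}\;|y_1|\cdots|y_k|\;e^{-|x|^2/2}.$$

*Proof.* For a standard normal vector $Z$, we have $\phi(x+y)=\phi(x)\,Ee^{y\cdot(-2x+i\sqrt2Z)}$. Differentiation at $y=0$ bounds the left side by
$$\phi(x)\,2^k\,|y_1|\cdots|y_k|\;EY^{k/2},\qquad Y=|x|^2+|Z|^2/2 .$$
Now use $Y^{k/2}\le\sqrt{k!}\,e^{Y/2}$ and $Ee^{|Z|^2/4}=2^{d/2}$. ∎

### 7.3 Lemma 2

*For $b>0$, and with principal square roots, let*
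$$\beta_b(w)=\frac w{w+ib},\qquad G(w)=\exp\{-(-iw)^{1/2}-(-iw)^{-1/2}\},\qquad G(0)=0 .$$

*(a) The functions $\beta_b$, $1-\beta_b$ and $G$ are analytic in the upper half-plane and bounded by 1 on its closure. Each satisfies $f(-w)=\overline{f(w)}$ for real $w$.*

*(b) On the real line, $G$ is a Schwartz function that vanishes only at 0, and to infinite order there.*

*(c) Let $0<\delta\le1$, let $w$ be real with $|w|\ge\delta$, and let $w'$ be complex with $|w'-w|\le\delta^2/2$. Then $|\beta_b(w')-\beta_b(w)|\le b$ and $|1-\beta_b(w')|\le2b/\delta$.*

*Proof.* For $\operatorname{Im}w\ge0$ we have $|w+ib|\ge\max\{|w|,b\}$. If also $w\neq0$, both square roots in $G$ have positive real part. This gives the bounds in (a), and the symmetry follows by conjugation.

For real $w\ne0$,
$$|G(w)|=\exp\{-(|w|^{1/2}+|w|^{-1/2})/\sqrt2\}.$$
On either half-line, each derivative of $G$ is $G$ times a polynomial in $|w|^{-1/2}$. This proves (b).

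In (c), we have $|w+ib|\ge\delta$ and $|w'+ib|\ge|\operatorname{Re}w'|\ge\delta/2$. The claims follow from
$$|\beta_b(w')-\beta_b(w)|=\frac{b\,|w'-w|}{|w+ib|\,|w'+ib|},\qquad|1-\beta_b(w')|=\frac b{|w'+ib|}.\qquad∎$$
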